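# Tight bounds on matrix formulas for the detection time of cascades in directed networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Placing sensors against harmful cascades requires many evaluations of the expected detection time, and simulation is expensive. Zhou et al. replaced simulations by formulas in the infection probability matrix, and asked for an efficient estimator with a guarantee. We determine how far such formulas can be improved on directed networks, under the discrete-time susceptible-infected model with horizon $T$. We allow unlimited linear algebra and unlimited nonlinear computation on nodes and edges. We count only the depth $d$ to which nonlinear functions on all node pairs are nested. An estimate that ignores the edges is correct within a factor $T$. We prove that every formula of depth $d$ can err by a factor $(T-2)/(16d+25)$, even on acyclic networks with a uniform prior and a single small infection probability. For fixed $d$ this error is polynomial in the number of nodes, and a loss of the same order occurs when one sensor is chosen from formula scores. Conversely, we construct a formula of depth $d$ whose error is at most $2T/(d+1)$ once $T$ is large enough in terms of $d$. On networks whose paths have at most $\ell$ edges, depth $\Theta(\ell)$ is necessary and sufficient for an error that depends only on $\ell$.

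## 1. Introduction

A disease, a computer virus or a rumor does less damage when it is noticed early. Only a few nodes of a network can be watched, so candidate sensors must be compared by the time a random cascade needs to reach them.

Zhou et al. [15] studied this task under the dynamic susceptible-infected (DSI) model. They showed that the expected detection time is #P-hard to compute, and introduced three devices to avoid Monte-Carlo simulation. The first bounds the probability of infection within $t$ steps by $(I+IP)^t\wedge 1$, where $IP$ is the infection probability matrix. The second, Quickest-Path, uses shortest paths under mean delays. The third, Local-Reduction, follows the cascade for one hop. Their conclusion asks for an efficient estimator with a theoretical guarantee.

These devices combine linear algebra with nonlinear functions of matrix entries. It is natural to seek a better combination, for example one with spectral information, message passing or several rounds of truncation. In this paper we show that, for large horizons, the best worst-case guarantee of this kind is governed by the number of nested nonlinear steps on node pairs. With $d$ such steps one gains a factor of order $d+1$ over ignoring the edges, and no more.

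### 1.1. Related work

Greedy sensor placement with lazy evaluation was developed by Leskovec et al. [9]. Alternatives to simulation include message passing [7], spectral and nonbacktracking bounds on influence [1,8], resistance bounds on passage times [11], and effective distances [6]. Požar and Krész [12] recently gave a hierarchy of upper bounds for independent cascades. We know of no earlier limit on the accuracy with which general matrix formulas estimate infection *times*.

The closest techniques come from graph isomorphism. Geerts [4] characterized the graphs that fragments of linear algebra can distinguish. Lichter, Ponomarenko and Schweitzer [10] studied walk refinement, which alternates between generating a matrix algebra and reading its entries. They proved that it needs linearly many rounds on the graphs of Fürer [3]. These results concern exact distinguishability and give no gap in infection times.

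We borrow the idea of a movable twist from [2,3], and an orthogonal switching from [5,13]. The new ingredient of the lower bound is a gadget in which a hidden twist slows a cascade by a polynomial factor. Our upper bound subtracts over non-crossing families of intervals, a pattern familiar from Zimmermann's forest formula [14]. It also uses the standard second-moment and sprinkling arguments.

### 1.2. Our contributions

- We construct directed acyclic networks in which one sensor has detection time at most $16d+25$ and every other sensor has detection time at least $T-2$. No formula of depth $d$ separates the good sensor from $T-1$ bad ones (Theorem 1). No complexity assumption is used.
- We replace $(I+IP)^t\wedge1$ by an upper bound of depth $t-1$ whose relative error depends only on $t$ (Theorem 2).
- We deduce that the optimal error at depth $d$ is $\Theta(T/(d+1))$, with absolute constants, when $T$ is large enough in terms of $d$ (Theorem 3 and Corollary 2).

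Section 2 defines the problem. Sections 3 and 4 give the lower and upper bounds. Section 5 contains the longer proofs, and Section 6 concludes. Table 1 lists the main notation.

**Table 1.** Main notation.

| Variables | Descriptions |
|---|---|
| $G=(V,E)$, $n$ | directed network and its number of nodes |
| $IP$, $\Pi$ | infection probability matrix and prior on the initiator |
| $I$, $J$ | identity matrix and all-ones matrix |
| $T$ | time horizon |
| $D(S)$ | expected detection time of the sensor set $S$ |
| $\rho(d,T)$ | best distortion achievable at depth $d$ |

## 2. Problem formulation

### 2.1. Dynamic cascade model

Let $G$ be a directed network without loops. At every step, each edge $(x,y)$ makes an independent attempt, which succeeds with probability $IP(x,y)$. A success infects $y$ if $x$ was infected before that step. Infected nodes never recover.

Let $\tau(u,S)$ be the first time at which a cascade started at $u$ reaches $S$. For a prior $\Pi=(\pi(u))_{u\in V}$ and an integer $T\ge2$, the detection time is

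$$D(S)=\sum_u\pi(u)\,\mathbb E[\tau(u,S)\wedge T].$$

We use two facts. First, $\tau(u,S)$ is distributed as the distance from $u$ to $S$ in a *snapshot*, where the edges have independent geometric delays with parameters $IP(x,y)$ [15, Theorem 2]. Second, $u$ stays infected and disjoint time windows use independent attempts, so for $\eta>0$,

$$\mathbb P(\tau(u,S)\le t)\ge\eta\quad\Longrightarrow\quad \mathbb E\,\tau(u,S)\le t/\eta. \tag{1}$$

### 2.2. Estimation by matrix formulas

A *formula* starts from $IP$, $I$, $J$, $\operatorname{diag}(\Pi)$ and $\operatorname{diag}(1_S)$. It applies the following operations any finite number of times.

1. **Linear algebra:** any operation on matrices that commutes with simultaneous orthogonal conjugation. This includes linear combinations, products, transposes, pseudoinverses, exponentials and spectral projections.
2. **Local map:** apply an arbitrary real function $f$ to the entries $M_1(x,y),\dots,M_r(x,y)$ when $x=y$ or when $x,y$ are adjacent in either direction. Put zero elsewhere.
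3. **Global map:** apply such a function at every pair $(x,y)$.

The *depth* is the largest number of nested global maps. A formula may depend arbitrarily on $n$ and $T$. Every formula commutes with relabelling the nodes.

A formula $M$ gives the *estimate* $\widehat D(S)=\operatorname{tr}M$. With $S=\emptyset$, it gives node $v$ the *score* $M(v,v)$. An estimate has *distortion* at most $\rho$ on a class of instances if, throughout that class,

$$\widehat D(S)\le D(S)\le\rho\,\widehat D(S).$$

Rescaling covers two-sided errors. Let $\rho(d,T)$ be the infimum of the distortions of formulas of depth at most $d$, over all directed networks, priors and sensor sets. The estimate $1-\sum_{u\in S}\pi(u)$ shows that $\rho(0,T)\le T$.

**Example 1.** Vectors can be stored as diagonal matrices, and row sums are obtained by multiplying by $J$. Thus degree, PageRank and mean-field iterations have depth 0. The bound $\Pi\sum_{t<T}((I+IP)^t\wedge1)$ of [15] has depth 1.

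Suppose that all edges have probability $p$. Local-Reduction then has depth 0. Quickest-Path has depth 1, because its distance is $p^{-1}\min\{t:IP^t(x,y)>0\}$, a global map of $I,IP,\dots,IP^{n-1}$.

## 3. Lower bound

### 3.1. Preparations

Fix $d\ge0$ and $T\ge2$, and put

$$\lambda=3T,\qquad q=\lambda^{10d+10},\qquad p=3/q.$$

All edges in this section have probability $p$. Bits are added modulo 2.

We define acyclic *boxes* $Z_h$ with input terminals $s_0,s_1$ and output terminals $t_0,t_1$. The other nodes form the *interior*. Each box has an automorphism, its *flip*, that exchanges $s_0$ with $s_1$ and $t_0$ with $t_1$.

For each bit $c$, the box $Z_0$ has $q^2$ internally disjoint two-edge paths from $s_c$ to $t_c$. Its flip exchanges the two bundles.

For $h\ge1$, the box $Z_h$ consists of four new terminals and:

- *entry nodes* $a(c,\alpha,i)$ and *exit nodes* $b(c,\alpha,i)$, for bits $c,\alpha$ and $i\in[q]$;
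- disjoint copies $X_{z,m}$ of $Z_{h-1}$, for $z=(z_0,z_1)\in[q]^2$ and $m\in[q^2]$.

For all values of the indices, we add the edges

$$s_c\to a(c,\alpha,i),\qquad a(c,\alpha,z_\alpha)\to s_{c+\alpha}(X_{z,m}),$$

$$t_{c+\alpha+1}(X_{z,m})\to b(c,\alpha,z_\alpha),\qquad b(c,\alpha,i)\to t_c.$$

The flip replaces $c$ by $c+1$ and flips every inner copy. All input-to-output paths of $Z_h$ have $4h+2$ edges.

**Example 2.** View $(\alpha,i)$ as a row or column of the grid $[q]^2$. In $Z_1$ there are equally many paths from $s_0$ to $t_0$ and to $t_1$. A path to $t_0$ enters and leaves through crossing lines, whereas a path to $t_1$ uses the same line twice. Only a few lines are usable within a short time. A usable row always meets a usable column, but the same line is rarely usable at both ends.

**Proposition 1.** *In a snapshot of $Z_{2d+2}$:*

1. *with probability at least $3/4$, some path from $s_0$ to $t_0$ has all delays equal to 1;*
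2. *with probability at most $1/T$, some path from $s_0$ to $t_1$ has all delays at most $T$.*

**Proof.** Let $\theta_h$ and $\varphi_h$ be these probabilities for $Z_h$. They are unchanged when both terminals are flipped. We have $\theta_0\ge1-e^{-9}$ and $\varphi_0=0$.

With probability at least $1-2e^{-3}$, some edges $s_0\to a(0,0,i)$ and $b(0,1,j)\to t_0$ have delay 1. Each of the $q^2$ copies at $z=(i,j)$ then completes a path independently with probability $p^2\theta_{h-1}$. By induction,

$$\theta_h\ge1-2e^{-3}-e^{-9\theta_{h-1}}\ge3/4.$$

An edge has delay at most $T$ with probability at most $\lambda/q$. Consider a path to $t_1$ through $a(0,\alpha,i)$ and $b(1,\beta,j)$. If $\alpha=\beta$, then $i=j$, which leaves $2q$ choices for its first and last edges together. If $\alpha\ne\beta$, it crosses one of the $q^4$ inner copies from $s_\alpha$ to $t_{\alpha+1}$ and uses four further edges. Hence

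$$\varphi_h\le 2q(\lambda/q)^2+2q^4(\lambda/q)^4\varphi_{h-1}=2\lambda^2/q+2\lambda^4\varphi_{h-1}.$$

Since $\lambda\ge6$, induction gives $\varphi_h\le\lambda^{5h-1}/q$. Thus $\varphi_{2d+2}\le1/\lambda$. □

To *twist* a copy of a box is to exchange $t_0$ and $t_1$ as endpoints of that copy's own edges. Twisting exchanges the fast and slow outputs, but shallow formulas do not register the change.

**Proposition 2.** *Let $G$ have a uniform prior and contain a copy of $Z_{2d+2}$ whose interior meets no other edges and is disjoint from $S$. Let $G'$ be obtained by twisting this copy. Every formula of depth at most $d$ has the same trace on $G$ and $G'$, and the same diagonal entries outside the interior of the copy.*

**Proof.** The twist can be moved to any level of the recursion and expressed there by an orthogonal change of basis. Each global map loses at most the outermost and innermost levels at which this works. See Section 5.1. □

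### 3.2. The lower bound on distortion

**Theorem 1.** *For all $d\ge0$ and $T\ge2$, there is a directed acyclic network with a uniform prior, one common infection probability, $T^{O((d+1)^2)}$ nodes and paths of at most $8d+12$ edges, containing nodes $v_1,\dots,v_T$ such that:*

1. *$D(\{v_1\})\le16d+25$;*
2. *$D(\{v\})\ge T-2$ for every node $v\ne v_1$;*
3. *every formula of depth at most $d$ gives equal scores to $v_1,\dots,v_T$, and equal estimates for $\{v_1\},\dots,\{v_T\}$.*

*In particular, $\rho(d,T)\ge(T-2)/(16d+25)$.*

**Proof.** Take nodes $x_1,\dots,x_T$ and $v_1,\dots,v_T$. For each $(i,j)$, add a copy of $Z_{2d+2}$ with $s_0=x_i$ and $t_0=v_j$, its other nodes being new. Give each $x_i$ its own $q^2$ relay nodes, each with an edge to $x_i$.

Let $W$ be the number of nodes so far. For each $i$, add a group of $W$ source nodes, each with edges to all relays of $x_i$. Each group, and also the set of non-sources, has prior mass $1/(T+1)$.

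Let $G_j$ be this network with all boxes twisted except those ending at $v_j$. We prove the theorem for $G_1$. The path bound is immediate. The size bound follows from $|Z_0|\le q^3$ and $|Z_h|\le q^5|Z_{h-1}|$.

By Proposition 1, a source infects $v_1$ within $8d+12$ steps with probability at least $\frac34(1-e^{-9})\ge\frac12$. By (1), its expected time is at most $16d+24$. Non-sources contribute at most 1 to $D$. This proves part 1.

For $j\ne1$, a source infects $v_j$ before time $T$ with probability at most $1/T$. A node outside $\{v_1,\dots,v_T\}$ is reachable from at most one source group. In either case, after including the non-sources, detection before time $T$ has probability at most $2/T$. This proves part 2.

We can pass from $G_1$ to $G_j$ by changing one box at a time. Proposition 2 shows that this preserves the score of $v_j$ and the estimate for $\{v_j\}$. Exchanging the candidate indices $1$ and $j$ is an isomorphism from $G_j$ to $G_1$ that sends $v_j$ to $v_1$. This proves part 3. □

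For fixed $d$ and growing $T$, the distortion in Theorem 1 is $n^{\Omega(1/(d+1)^2)}$.

**Corollary 1.** *Suppose that a possibly randomized rule selects one sensor using only scores of depth at most $d$. On some directed acyclic network its expected detection time is at least $T-3$, while the optimum is at most $16d+25$.*

**Proof.** Permuting the labels of $v_1,\dots,v_T$ changes no score vector. Under some labelling, the rule therefore selects the good node with probability at most $1/T$. Finally, $(1-1/T)(T-2)\ge T-3$. □

By Example 1, this applies with $d=1$ to both accelerated algorithms of [15] with a budget of one sensor.

## 4. Matching upper bound

### 4.1. Preparations

Let $P_1,\dots,P_L$ be matrices with entries in $[0,1]$. Consider the layered graph on the *points* $\{0,\dots,L\}\times V$. The edge from $(i-1,x)$ to $(i,y)$ is open independently with probability $P_i(x,y)$. For points $a,b$ in layers $i<j$, call $j-i$ their *span*. Let $P(a,b)$ be the probability of an open path from $a$ to $b$.

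Counting paths overestimates $P$ when many of them run between two well-connected points. We will treat such a pair as a single link. Put $\delta=4^{-L^2}$. By induction on the span, we classify pairs of span at least 2 as *heavy* or *light*, using the following terms.

- A *link* is either a pair of span 1, weighted by its edge probability, or a heavy pair, with weight 1.
- A *chain* from $a$ to $b$ is a sequence $\omega=(a_0,\dots,a_m)$ with $m\ge2$, $a_0=a$ and $a_m=b$, whose consecutive pairs are links. For $\xi\in[0,1]$, its weight $w_\xi(\omega)$ is $\xi^{m-1}$ times the product of the link weights.
- A *chord* of $\omega$ is an index pair $(g,h)\ne(0,m)$ such that $h-g\ge2$ and $(a_g,a_h)$ is heavy. A chain without chords is *reduced*.
- Chords $(g,h)$ and $(g',h')$ *cross* if $g<g'<h<h'$ or $g'<g<h'<h$.

Let $\mu(\omega)=\sum_F(-1)^{|F|}$, where $F$ ranges over the sets of pairwise non-crossing chords, including the empty set. Summing over chains from $a$ to $b$, define

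$$X_\xi(a,b)=\sum_{\omega\text{ reduced}}w_\xi(\omega),\qquad Y_\xi(a,b)=\sum_\omega\mu(\omega)w_\xi(\omega).$$

These definitions use the classification only at smaller spans. Declare $(a,b)$ heavy if $\max_{\xi\in[0,1]}Y_\xi(a,b)\ge\delta/2$, and light otherwise.

The quantity $X$ controls the connection probability, while $Y$ can be computed by a formula. The next proposition relates them.

**Proposition 3.** *A heavy pair satisfies $X_1\ge\delta/3$. A light pair satisfies $X_1\le\delta$ and $X_1\le2Y_1\le3X_1$.*

**Proof.** A non-reduced chain either cancels through a sign-reversing involution or decomposes into at least two reduced chains. When $X$ is small, the latter chains have negligible total weight. See Section 5.2. □

### 4.2. The bound and its calculation

Let $U(a,b)$ equal the edge probability for span 1, equal 1 for a heavy pair, and equal $2Y_1(a,b)$ for a light pair.

**Theorem 2.** *The matrix of values $U$ between layers $0$ and $L$ is a formula of depth at most $L-1$ in $P_1,\dots,P_L$, using polynomially many matrix operations in $L$. For every pair,*

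$$P(a,b)\le U(a,b)\le2^{5L^3}P(a,b).$$

**Proof.** Write $Y^{ij}$ for the matrix of $Y_\xi$ between layers $i$ and $j$. Set $Y^{i,i+1}=0$ and $B^{i,i+1}=P_{i+1}$. For $j\ge i+2$, let $B^{ij}$ equal $1-Y^{ij}$ on heavy pairs and zero on light pairs.

Given $(\omega,F)$, the maximal chords of $F$ and the links under no chord of $F$ cut $\omega$ into at least two blocks. Each block is either one link, or a chain between a heavy pair, carrying its own non-crossing set and an extra sign $-1$. Summing over the possibilities for a block gives $B$. Separating the first block yields

$$Y^{ij}=\xi\sum_{i<r<j}B^{ir}\bigl(B^{rj}+Y^{rj}\bigr).$$

All entries are polynomials in $\xi$ of degree less than $L$, so we store their coefficient matrices. The coefficients of $B^{ij}$ and the values of $U$ are global maps of the coefficients of $Y^{ij}$. By induction they have depth at most $j-i-1$.

The inequalities are proved in Section 5.3. □

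With $P_i=I+IP$, the probability $P((0,u),(L,v))$ equals $\mathbb P(\tau(u,\{v\})\le L)$. Thus $U$ is a replacement for $(I+IP)^L\wedge1$ whose relative error is independent of the network.

### 4.3. The upper bound on distortion

Put $c_d=2^{6(d+1)^3}$.

**Theorem 3.** *For arbitrary infection probabilities, priors and sensor sets:*

1. *$\rho(d,T)\le\max\{2T/(d+1),\,c_d\}$;*
2. *for $d\ge1$, some formula of depth at most $d$ has distortion at most $c_d$ on all networks whose simple directed paths have at most $d$ edges.*

**Proof.** Let $L=d+1$, $C=2^{5L^3}$ and $D_u=\mathbb E[\tau(u,S)\wedge T]$. It suffices to estimate each $D_u$ on the diagonal, multiply by $\pi(u)$ and take the trace. For $u\in S$ we use the exact value zero. Assume that $u\notin S$.

For $\Delta\in[T]$, let $P_1=\dots=P_d$ have diagonal entries 1 and other entries $1-(1-IP(x,y))^\Delta$. Let $P_L=\operatorname{diag}(1_S)J$. These matrices have depth 0. Write $F_\Delta$ and $U_\Delta$ for the values of $P$ and $U$ from $(0,u)$ to $(L,u)$. The values $U_\Delta$ have depth at most $d$.

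Let each of the first $d$ layers represent a window of $\Delta$ steps. This coupling gives $F_\Delta\le\mathbb P(\tau(u,S)\le d\Delta)$, with equality for $\Delta=1$. Theorem 2 and (1) imply

$$U_\Delta\ge1/2\quad\Longrightarrow\quad D_u\le2Cd\Delta. \tag{2}$$

For part 1, the trivial estimate suffices if $T\le d$, so let $T\ge d+1$. If $U_1\ge1/2$, then $1\le D_u\le2Cd$, and we output 1. Otherwise $\mathbb P(\tau(u,S)\le d)<1/2$. Then $(d+1)/2\le D_u\le T$, and we output $(d+1)/2$. This choice is a local map, and $2Cd\le c_d$.

For part 2, we also have $\mathbb P(\tau(u,S)\le\Delta)\le F_\Delta$. Indeed, this event requires a snapshot path of at most $d$ edges, each with delay at most $\Delta$. A breadth-first search for such a path tests each edge at most once. In round $i$ it may therefore use the independent coins of layer $i$.

Let $\Delta^*$ be the least $\Delta\in[T]$ with $U_\Delta\ge1/2$, or $T$ if there is none. Then $\mathbb P(\tau(u,S)<\Delta^*)<1/2$. Together with (2) and $D_u\le T$, this gives

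$$\Delta^*/2\le D_u\le2Cd\Delta^*.$$

We output $\Delta^*/2$ by a local map. The distortion is at most $4Cd\le c_d$. □

Theorems 1 and 3 give the following tight statements.

**Corollary 2.** *If $T\ge(d+1)c_d$, then*

$$\frac{T}{26(d+1)}\le\rho(d,T)\le\frac{2T}{d+1}.$$

*On directed networks whose simple paths have at most $\ell\ge1$ edges, depth $\ell$ suffices for a distortion bounded in terms of $\ell$ alone. No depth $d\le(\ell-12)/8$ suffices.*

## 5. Some detailed proofs

### 5.1. Proof of Proposition 2 in Section 3.1

Call the copies of $Z_h$ within the given box *cells of height $h$*. Let $G^h$ be $G$ with all cells of height $h$ twisted, so that $G'=G^{2d+2}$. In a cell $C$ of positive height, let $\mathcal A_c$ and $\mathcal B_c$ be the sets of entry and exit nodes with first index $c$. Each has $2q$ nodes.

**Step 1: symmetries.** We can permute the rows or the columns of the grid of $C$, together with the corresponding entry and exit nodes. We can also transpose the grid. Transposition replaces $\alpha$ by $\alpha+1$ on entry and exit nodes, and maps $X_{(z_0,z_1),m}$ to $X_{(z_1,z_0),m}$ through the flip.

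These maps preserve the edges and fix everything outside the interior of $C$. They generate a group $K_C$ of automorphisms of $(G,\Pi,S)$ with two properties:

- $K_C$ is transitive on each $\mathcal A_c$ and each $\mathcal B_c$.
- For each inner copy, some element of $K_C$ maps that copy to itself by its flip. To obtain it, transpose and then restore the grid position by row and column permutations.

In particular, the flip of any cell of height at most $2d+1$ extends to an automorphism of $(G,\Pi,S)$.

**Step 2: moving the twist.** Let $\kappa_h$ exchange $b(c,\alpha,i)$ with $b(c+1,\alpha,i)$ in every cell of height $h$, fixing all other nodes. Let $\psi_h$ do the same and also exchange the output terminals of every cell of height $h-1$.

Then $\psi_h$ is an isomorphism from $G^h$ to $G^{h-1}$. It sends the twisted edge $b(c,\alpha,i)\to t_{c+1}$ to the ordinary edge $b(c+1,\alpha,i)\to t_{c+1}$. It preserves the set of edges entering the exit nodes, and it twists each inner copy.

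**Step 3: switching.** Fix $1\le h\le2d+1$. For a cell $C$ of height $h$, put

$$u_C=1_{\mathcal A_0}-1_{\mathcal A_1},\qquad w_C=1_{\mathcal B_0}-1_{\mathcal B_1},$$

and define

$$Q_h=I-\frac1{2q}\sum_C w_Cw_C^{\mathsf T}.$$

This matrix is symmetric and orthogonal. It exchanges $1_{\mathcal B_0}$ and $1_{\mathcal B_1}$ in each cell, and fixes vectors orthogonal to all $w_C$.

The exit nodes of height $h$ are pairwise nonadjacent. The in-neighbors of $t_c(C)$ among the exit nodes of $C$ form $\mathcal B_c$. An output terminal of an inner copy has exactly one out-neighbor in each of $\mathcal B_0,\mathcal B_1$. No other edges meet these exit nodes. Therefore $IP(G^h)=Q_h\,IP(G)\,Q_h$. Conjugation by $Q_h$ fixes the other four inputs, since $Q_h$ fixes the all-ones vector, the prior is uniform, and $S$ avoids the interior.

**Step 4: entries of a switched matrix.** Call a pair *internal* if both nodes lie in the interior of the same cell of height $h$. Call it *exceptional* if, in addition, one is an entry node and the other an exit node of that cell. Write $Q=Q_h$ and $\kappa=\kappa_h$.

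Let $M$ be any matrix invariant under the automorphisms of $(G,\Pi,S)$, such as the value of a formula. We claim:

(a) For a non-internal pair, $(QMQ)(x,y)=M(\kappa x,\kappa y)$.

(b) For an internal, non-exceptional pair, $(QMQ)(x,y)=M(x,y)$.

(c) If $M(x,y)=M(\kappa x,\kappa y)$ on all exceptional pairs, then $QMQ$ and $M$ agree on these pairs.

For (a), write the entry as $(Qe_x)^{\mathsf T}M(Qe_y)$, where $e_x,e_y$ are unit vectors. Suppose that $x$ is an exit node of $C$. Since $Qe_y$ is supported outside the interior of $C$, the vector $MQe_y$ is $K_C$-invariant. It is thus constant on each $\mathcal B_c$. The vectors $Qe_x$ and $e_{\kappa x}$ are supported on $\mathcal B_0\cup\mathcal B_1$ and have the same sum on each class. We may therefore replace $Qe_x$ by $e_{\kappa x}$. For any other $x$ these vectors are equal. The same argument then applies to $y$.

For (b) and (c), let $M_C$ be the principal block on the interior of $C$. By Step 1, both $M_C$ and its transpose commute with $K_C$ and with the flip. They preserve the space of vectors that are $K_C$-invariant and negated by the flip.

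Such a vector vanishes on the inner copies, because each node there shares a $K_C$-orbit with its flip. The space is therefore spanned by $u_C$ and $w_C$, and $M_C$ also preserves its orthogonal complement. Within the cell, $Q$ negates $w_C$ and fixes every vector orthogonal to it. Hence

$$(QMQ)_C-M_C=-\frac{2}{(4q)^2}\Bigl[(u_C^{\mathsf T}Mw_C)\,u_Cw_C^{\mathsf T}+(w_C^{\mathsf T}Mu_C)\,w_Cu_C^{\mathsf T}\Bigr].$$

This difference is supported on exceptional pairs, proving (b). Under the hypothesis of (c), both coefficients vanish.

**Step 5: induction.** We show that every formula $M$ of depth at most $r\le d$ satisfies

$$M(G^h)=Q_hM(G)Q_h\qquad(r+1\le h\le2d+1-r). \tag{3}$$

We use induction on the construction of $M$. Step 3 covers the inputs, and linear algebra preserves (3).

Suppose that $M$ is a local or global map. At a non-exceptional pair, (a) and (b) express the entry of each argument on $G^h$ as its entry on $G$ at one common pair. This applies to $I$, $IP$ and $IP^{\mathsf T}$ as well, so it also preserves the restriction in a local map. Applying the function, and then (a) or (b) to $M(G)$, proves (3) at that pair.

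For a local map, all exceptional entries vanish on both networks, because entry and exit nodes are nonadjacent. Thus (c) completes this case.

For a global map, each argument $M'$ has depth at most $r-1$. It therefore satisfies (3) at heights $h-1$ and $h+1$. Let $(x,y)$ be exceptional at height $h$. The map $\psi_{h+1}$ fixes both nodes, while $\psi_h$ acts on them as $\kappa_h$. The matrices $Q_{h\pm1}$ fix the unit vectors of all entry and exit nodes of height $h$. Consequently,

$$M'(G^h)(x,y)=M'(G^{h+1})(x,y)=M'(G)(x,y),$$

$$M'(G^h)(x,y)=M'(G^{h-1})(\kappa_hx,\kappa_hy)=M'(G)(\kappa_hx,\kappa_hy).$$

These entrywise identities pass to $M$. They verify the hypothesis of (c), and then give (3) on exceptional pairs.

Finally, take $r=d$ and $h=d+1$. By Step 2, $G'$ is isomorphic to $G^h$ through a map that fixes all nodes outside the interior of the whole box. Conjugation by $Q_h$ preserves their diagonal entries and the trace. □

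### 5.2. Proof of Proposition 3 in Section 4.1

We use induction on the span of $(a,b)$. The main step is the implication

$$X_\xi(a,b)\le\delta\quad\Longrightarrow\quad |Y_\xi(a,b)-X_\xi(a,b)|\le\tfrac12X_\xi(a,b). \tag{4}$$

Assume its hypothesis. Reduced chains have $\mu=1$, so consider a non-reduced chain $\omega=(a_0,\dots,a_m)$.

Start with $A=\{0,m\}$. An *ear* is an increasing sequence of at least three indices whose ends lie in $A$, whose other indices lie outside $A$, and whose steps join adjacent indices or follow chords. While there is an ear whose pair of ends is not a chord, choose such an ear with the fewest indices and add it to $A$. Break ties by a fixed rule.

There is at least one step, since $(0,m)$ is not a chord. Each chosen ear is a reduced chain, because a chord of it would give a shorter ear with the same ends. Its end points are either $(a,b)$ or a light pair of smaller span. Their value of $X_\xi$ is therefore at most $\delta$.

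**Case 1: the process stops before $A$ contains every index.** Now the ends of every ear form a chord. We prove that $\mu(\omega)=0$.

For a non-crossing set $F$, consider the ears whose steps join adjacent indices or belong to $F$. At least one exists, given by a maximal run of indices outside $A$ and its two neighbors. Among their pairs of ends, choose $(g,h)$ with $h-g$ largest, and then with $g$ smallest.

This chord crosses no member of $F$. Suppose that $(g',h')\in F$ and $g<g'<h<h'$, and fix one of these ears with ends $(g,h)$. The index $g'$ cannot lie strictly inside one of its steps, since $F$ is non-crossing. So $g'$ is an interior index of the ear. Follow the ear to $g'$, jump to $h'$, and take unit steps until $A$ is reached. This ear has ends farther apart, a contradiction. The other kind of crossing is symmetric.

No step of an ear has both ends in $A$. Adding or removing $(g,h)$ therefore leaves the family of ears, and hence the choice of $(g,h)$, unchanged. This operation is a sign-reversing involution on the sets $F$. Thus $\mu(\omega)=0$.

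**Case 2: the ears cover every index.** There are at least two ears, since $\omega$ is not reduced. Each interior index of $\omega$ is interior to exactly one ear. Each link of span 1 in an ear is a link of $\omega$, and it appears in only one ear, since every step contains a newly added index. All other links have weight 1, and no weight exceeds 1. Hence

$$w_\xi(\omega)\le\prod_{\text{ears }e}w_\xi(e).$$

Fix the ordered list of layer sets occupied by the ears. Sum over their interior points, starting with the last ear. Each ear after the first contributes at most $\delta$, and the first contributes at most $X_\xi(a,b)$. The total for this list is at most $\delta X_\xi(a,b)$.

There are at most $L-1$ ears, and so at most $(2^{L+1})^{L-1}=2^{L^2-1}$ lists. A chain has at most $L^2$ chords, so $|\mu(\omega)|\le2^{L^2}$. The total error is at most

$$2^{2L^2-1}\delta X_\xi(a,b)=\tfrac12X_\xi(a,b).$$

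This proves (4).

The function $X_\xi(a,b)$ is continuous and nondecreasing in $\xi$, and vanishes at zero. If $X_1>\delta$, choose $\xi$ with $X_\xi=\delta$. Then (4) gives $Y_\xi\ge\delta/2$, so the pair is heavy. A light pair therefore has $X_1\le\delta$, and (4) gives $X_1\le2Y_1\le3X_1$. Conversely, if $X_1<\delta/3$, then (4) gives $Y_\xi<\delta/2$ for all $\xi$, so the pair is light. □

### 5.3. Proof of the inequalities in Theorem 2

For span 1 there is nothing to prove. Assume that $(a,b)$ has span $t\ge2$, and write $X=X_1(a,b)$. Call a chain *open* if all its links of span 1 are open. Let $N$ count the open reduced chains from $a$ to $b$, so that $\mathbb EN=X$.

An open path can be shortened along chords to an open reduced chain. Hence $P(a,b)\le X\wedge1\le U(a,b)$, by Proposition 3.

For the reverse inequality, condition on one reduced chain being open. Classify a second reduced chain by the interior points that the two share. The chains sharing none have total conditional probability at most $X$.

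Otherwise the shared points cut the second chain into pieces. A piece that is a single link contributes at most 1. Any other piece is a reduced chain between a light pair and uses no edge of the first chain. For fixed ends, such pieces contribute at most $\delta$ in total. There are at most $2^{L-1}$ choices of shared points. Therefore

$$\mathbb EN^2\le X\bigl(X+2^{L-1}(1+\delta)^L\bigr)\le X(X+4^L).$$

Cauchy–Schwarz and Proposition 3 give, for both light and heavy pairs,

$$\mathbb P(N>0)\ge\frac{X}{X+4^L}\ge\frac{\delta\,U(a,b)}{6\cdot4^L}. \tag{5}$$

Put $\gamma=\delta/(6\cdot8^L)$. We prove by induction on $t$ that $P(a,b)\ge\gamma^{t-1}U(a,b)$.

When $N>0$, select an open reduced chain, and take a second independent copy of the layered graph. The heavy links of the chain use disjoint layers of edges. Their spans $t_i$ satisfy $t_i<t$ and $\sum_i(t_i-1)\le t-2$. By induction, the second copy contains open paths for all of them with probability at least $\gamma^{t-2}$. The union of the two copies therefore connects $a$ to $b$ with probability at least $\gamma^{t-2}\mathbb P(N>0)$.

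An edge of probability $p_e$ is open in the union with probability $2p_e-p_e^2$. Retaining it independently with probability $1/(2-p_e)\ge1/2$ restores the original distribution. A selected open path survives with probability at least $2^{-L}$. By (5),

$$P(a,b)\ge2^{-L}\gamma^{t-2}\mathbb P(N>0)\ge\gamma^{t-1}U(a,b).$$

Finally, $1/\gamma=6\cdot2^{2L^2+3L}\le2^{5L^2}$ for $L\ge2$. □

## 6. Conclusions and further works

On directed networks, and for horizons that are large in terms of $d$, the best matrix formulas of depth $d$ estimate detection time within a factor $\Theta(T/(d+1))$. No refinement of fixed depth of the devices in [15] improves on the trivial guarantee by more than a constant factor. The lower bound concerns formulas. It does not apply to algorithms that sample cascades or use node labels to break symmetry.

Three questions remain. First, our gadget relies on edge directions and a small infection probability, and the optimal distortion for undirected networks or for a fixed probability is not determined here. Second, $c_d$ is too large for practical use, and reducing it would extend the range of Corollary 2. Third, we do not know whether the exponent $\Omega(1/(d+1)^2)$ in terms of the number of nodes is optimal.
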